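# Delayed LMS Filtering with Discrete Inputs: Convergence in Finite Time and Dense Sets of Stable Step Sizes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With an adaptation delay d, the convergence ratio of the mean coefficients of an LMS filter is never below d/(d+1). We ask whether an individual run of the delayed LMS (DLMS) filter obeys the same limit.

For independent white binary regressors with N taps and any d ≥ 1, some step size makes the noise-free filter converge almost surely in finite time if and only if N is even. If N ≥ 2 is the order of a Hadamard matrix, the closure of the set of these step sizes is exactly [T₁/N, ∞), where T₁ = dᵈ/(d+1)ᵈ⁺¹. For such N, and for every even N when d ≥ 4, the almost surely stable step sizes form an open dense subset of (0, ∞) of finite total length.

Without the independence assumption, the stable set has the same structure on a half-line. This is proved for a tapped delay line of any length N ≤ d, fed by i.i.d. samples from a finite alphabet that contains zero and a nonzero level.

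## 1. INTRODUCTION

Pipelined and decision directed adaptive filters update their coefficients with a residual that is d samples old. Haimi-Cohen, Herzberg and Be'ery [1] analyzed the resulting DLMS algorithm for Gaussian and for white binary input. They noted that a mode of the mean LMS error can vanish in one step, whereas the best ratio for the DLMS is d/(d+1). That ratio is reached when the step size times the input eigenvalue equals T₁. Since this concerns the mean, it leaves a question: can the filter itself converge in finitely many steps, and at which step sizes?

Earlier analyses of the DLMS give a stability interval for a moment. Kabal [2] treated the mean, and Long, Ling and Proakis [3] the mean square. An exact mean square bound for independent white Gaussian regressors appears in [4]. For the LMS, almost sure and mean square behavior are known to differ [5], [6], and designed orthogonal inputs give finite convergence [7].

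The mechanism used here has two relatives. A random chain that is cut into finite pieces has a dense set of special frequencies [8]. For random 2×2 matrices, products that vanish cause discontinuities of the Lyapunov exponent [9]. In our problem, however, binary regressors never vanish, and a single parameter must annihilate all N directions. We know of no earlier result on finite convergence of the DLMS with random input.

Section 2 sets up the problem. Section 3 determines when convergence in finite time occurs. Section 4 derives the structure of the set of stable step sizes. Section 5 discusses the results and the cases left open.

## 2. PROBLEM FORMULATION

The N-tap DLMS filter with regressor x(t), desired signal g(t) and step size μ > 0 is

$$r(t)=g(t)-x(t)^Tw(t),\qquad w(t+1)=w(t)+\mu\,x(t-d)\,r(t-d).\tag{1}$$

The case d = 0 is the LMS. Write $x_t=x(t-d)$ and consider

$$u(t+1)=u(t)-\mu\,x_tx_t^T\,u(t-d),\qquad t\ge0.\tag{2}$$

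If $g(t)=x(t)^Tw^*$, eq. (2) governs the error $w(t)-w^*$. For arbitrary g it governs the difference between two runs on the same data, so it describes how the filter forgets its initial state.

The state is $U(t)=(u(t),\dots,u(t-d))$, and we write $U(t)=B(t)U(0)$. A *constant start* means $u(-d)=\dots=u(0)$. We use two input models.

- **White binary (WB)**, as in [1]. The vectors x(t) are independent and uniform on $\{\pm1\}^N$.
- **Quantized delay line (QD).** Here $x(t)=(s(t),\dots,s(t-N+1))^T$. The samples s(t) are i.i.d. on a finite alphabet, and they take the value 0 and some value a ≠ 0 with positive probability.

By the Furstenberg–Kesten theorem [10], the *convergence ratio* $\rho(\mu)=\lim\|B(t)\|^{1/t}$ exists almost surely, is not random, and satisfies

$$\log\rho(\mu)=\lim_t\frac1tE\log\|B(t)\|=\inf_t\frac1tE\log\|B(t)\|.\tag{3}$$

The *stable set* is $S=\{\mu>0:\rho(\mu)<1\}$. The *finite time set* F consists of those μ > 0 for which, almost surely, B(t) = 0 for some t. Clearly ρ = 0 on F.

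A *word* is a finite string of regressors that has positive probability. In both models every word occurs almost surely, and its waiting time has a geometric tail. Hence μ ∈ F if and only if some word maps every state to zero. The matrix of a word is a nonzero polynomial in μ, so F is countable.

A *Hadamard order* is an integer H for which $\{\pm1\}^H$ contains H orthogonal vectors. All powers of two, including 1, are Hadamard orders. Finally, put

$$T_1(D)=\frac{D^D}{(D+1)^{D+1}}.$$

## 3. CONVERGENCE IN FINITE TIME

We begin with three obstructions. They hold for every sequence of binary regressors, whatever its law.

**Theorem 1.** *Let $x_t\in\{\pm1\}^N$ for all t.*

*(a) If d ≥ 1 and $\mu N\le T_1(d)$, then from a constant start $\|u(t+1)\|\ge\frac d{d+1}\|u(t)\|$ for all t.*

*(b) If d ≥ 1 and N is odd, then no solution with u(0) ≠ 0 is eventually zero. Moreover, $\|B(t)\|\ge N^{-1/2}\mu^{t/(N+d)}$.*

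*(c) If d = 0, then B(t) = 0 is possible only if μ = 1/N and N is 1, 2 or a multiple of 4.*

*Proof.* (a) This is the usual induction of oscillation theory [11]. Put z = d/(d+1). If the inequality holds before time t, then $\|u(t-d)\|\le z^{-d}\|u(t)\|$. Therefore

$$\|u(t+1)\|\ge\big(1-T_1(d)z^{-d}\big)\|u(t)\|=z\|u(t)\|.$$

(b) Put $e(t)=x_t^Tu(t-d)$ and $V(t)=(u(t),e(t),\dots,e(t+d-1))\in\mathbb R^{N+d}$. Then

$$u(t+1)=u(t)-\mu x_te(t),\qquad e(t+d)=x_{t+d}^Tu(t).$$

Up to sign, the determinant of the map $V(t)\mapsto V(t+1)$ is thus

$$\det\begin{pmatrix}I&-\mu x_t\\ x_{t+d}^T&0\end{pmatrix}=\mu\,x_{t+d}^Tx_t.\tag{4}$$

For odd N the inner product is an odd integer. So the map $V(0)\mapsto V(t)$ is invertible, which gives the first claim, and its norm is at least $\mu^{t/(N+d)}$.

We have $\|V(t)\|\le\sqrt N\|U(t)\|$. Every V(0) arises from a state with $\|U(0)\|\le\|V(0)\|$: take $u(j-d)=x_je(j)/N$ for 0 ≤ j < d. The second claim follows.

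(c) Each factor of B(t) has determinant 1 − μN, so μ = 1/N. Let N ≥ 3 not be a multiple of 4, and take $u(0)=(1,1,0,\dots,0)^T$. We work with fractions whose denominator is odd, and call such a fraction even or odd according to its numerator.

One step subtracts $(x_t^Tu/N)\,x_t$ from u. For odd N the coefficient $x_t^Tu/N$ is again such a fraction. For N ≡ 2 mod 4 this is true as long as the sum of the entries of u is even, because $x_t^Tu$ is then even. That property is preserved, since the entries of $x_t$ have an even sum.

In both cases the difference between the first and last entries of u changes by an even amount. It starts at 1, so it never vanishes. ∎

For the converse we need the scalar recursion with delay D. Define polynomials $p_k=p_k^{(D)}$ by

$$p_k=1\quad(k\le0),\qquad p_{k+1}(\sigma)=p_k(\sigma)-\sigma\,p_{k-D}(\sigma)\quad(k\ge0).\tag{5}$$

Let $Z_D$ be the set of positive zeros of all the $p_k$. Since $p_1=1-\sigma$, we have $1\in Z_D$ for every D ≥ 0. The next lemma is a special case of known results on recursively defined polynomials [12]. We include a short proof.

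**Lemma 1.** *If D ≥ 1, every subinterval of $(T_1(D),\infty)$ contains a point of $Z_D$.*

*Proof.* Let $\sigma>T_1(D)$, and consider the characteristic equation

$$z^D(1-z)=\sigma.\tag{6}$$

Its roots are simple, because the left side has no critical value other than $T_1(D)$ and possibly 0. None is positive, because $T_1(D)$ is the maximum of the left side on z > 0.

Two roots of equal modulus have equal |1 − z|, so they are conjugate. Every root satisfies $|z|^D(1+|z|)\ge\sigma$, with equality only for a negative root. Hence a negative root is strictly the smallest in modulus. The roots of maximal modulus therefore form one non-real pair $re^{\pm i\theta}$, with 0 < θ < π, and this pair is continuous in σ.

The imaginary part of (6) gives $\sin D\theta=r\sin(D+1)\theta$. The two sines cannot both vanish. So θ determines r, and hence σ. In particular θ is not constant on any interval.

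Now $\sum_{k\ge0}p_{k-D}\,y^k=1/(1-y+\sigma y^{D+1})$. Partial fractions give

$$p_k(\sigma)=r^k\Big[\operatorname{Re}\big(c(\sigma)e^{ik\theta(\sigma)}\big)+o(1)\Big]$$

uniformly on compact subintervals, with c continuous and nonzero. For large k, the phase $k\theta+\arg c$ varies by more than 2π over any given such interval. So $p_k$ takes both signs there. ∎

**Theorem 2.** *Assume WB input and d ≥ 1. Then F is nonempty if and only if N is even. More precisely:*

*(a) If N ≥ 2 is a Hadamard order, then $F\supset Z_d/N$, and the closure of F is $[T_1(d)/N,\infty)$.*

*(b) Let N be even, let H be a Hadamard order with N/4 ≤ H ≤ N/2, and let $D=\lfloor(d-1)/3\rfloor$. Then $F\supset Z_D/(4H)$. In particular $1/(4H)\in F$, and for d ≥ 4 the set F is dense in $[T_1(D)/(4H),\infty)$.*

An order H as in (b) always exists, for example the largest power of two not exceeding N/2.

*Proof.* The first assertion follows from (b) and Theorem 1(b).

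(a) Let $h_1,\dots,h_N$ be orthogonal binary vectors, and use only these as regressors. With σ = μN, each component $c_i=h_i^Tu$ obeys its own recursion

$$c_i(t+1)=c_i(t)-\sigma\,\mathbf 1\{x_t=h_i\}\,c_i(t-d).\tag{7}$$

Suppose $p_k^{(d)}(\sigma)=0$. Choose j ≠ i, and apply $h_j$ for d steps, $h_i$ for k steps, and $h_j$ for d steps.

The first part makes the last d+1 values of $c_i$ equal. The second multiplies this value by $p_k(\sigma)=0$. After the third, the last d+1 values are zero, and by (7) they stay zero. Doing this for i = 1, …, N annihilates the state. Lemma 1 and Theorem 1(a) identify the closure.

(b) Put M = N/2, and suppose $p_k^{(D)}(4\mu H)=0$. The word is built in three steps.

*Step 1: idle steps.* Write $u=(u',u'')$ and $u^\pm=u'\pm u''\in\mathbb R^M$. We use only regressors (b, b) and (b, −b), with $b\in\{\pm1\}^M$. The regressor (b, b) leaves $u^-$ unchanged and subtracts $2\mu bb^Tu^+(t-d)$ from $u^+$. The regressor (b, −b) acts in the same way with the roles exchanged. So each of $u^+$ and $u^-$ obeys

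$$v(t+1)=v(t)-2\mu\,b_tb_t^T\,v(t-d),\qquad b_t\in\{\pm1\}^M\cup\{0\}.\tag{8}$$

An *idle step*, $b_t=0$, is produced by any regressor of the other type. It suffices to find a string $(b_t)$ that annihilates the state of (8). We then run it on $u^+$ and afterwards on $u^-$. The zero state of $u^+$ persists during the second run.

*Step 2: pairs.* Let $K\subset\{1,\dots,M\}$ have H elements. Let $h_1,\dots,h_H$ be orthogonal vectors with entries ±1 on K and 0 elsewhere. Let f equal 0 on K and 1 elsewhere.

Fix i. A *pair at time t* is the choice $b_t=h_i+f$, $b_{t+1}=h_i-f$. If step t − d was idle, then $v(t-d)=v(t+1-d)$, and the cross terms of the two updates cancel:

$$v(t+2)=v(t)-4\mu A_i\,v(t-d),\qquad A_i=h_ih_i^T+ff^T.\tag{9}$$

Let steps −d, …, −1 be idle. Define

$$t_j=\Big\lfloor\frac{j(d+2)}{D+1}\Big\rfloor,\qquad j\in\mathbb Z.$$

Place pairs at $t_0,\dots,t_{k-1}$, with idle steps between them. Since $d+2\ge3(D+1)$, we have

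$$t_{j+1}-t_j\ge3,\qquad t_j-d=t_{j-D-1}+2.\tag{10}$$

For 0 ≤ j ≤ D, step $t_j-d$ is one of the initial idle steps. For j > D, it is the idle step that follows the pair at $t_{j-D-1}$. Hence (9) applies to every pair.

Let $v_j$ be the value of v after j pairs, with $v_j=v(-d)$ for j ≤ 0. By (10), $v(t_j-d)=v_{j-D}$. Thus $v_{j+1}=v_j-4\mu A_iv_{j-D}$, which is (5) with a matrix argument. Whatever the earlier history, this string multiplies the current value of v by $p_k(4\mu A_i)$.

*Step 3: two overlapping blocks.* The matrix $p_k(4\mu A_i)$ is block diagonal with respect to K and its complement. It sends $h_i$ to zero and fixes each $h_j$ with j ≠ i. Concatenating the strings for i = 1, …, H therefore gives a block diagonal matrix whose K-block is zero.

Do this first with K = {1, …, H}. The resulting vector is supported on {H+1, …, M}. Since M ≤ 2H, this set lies in K′ = {M−H+1, …, M}. Repeating the construction with K′ gives v = 0. A further d idle steps make the whole state zero.

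Finally, d ≥ 4 gives D ≥ 1, and Lemma 1 gives the density. ∎

For N = 6, 10, 14, …, the comparison made in [1] for the mean is reversed for the filter itself. By Theorem 1(c) the LMS has F = ∅, while every positive delay gives F ≠ ∅. The delay allows two updates to be computed from the same coefficient vector, and this produces the cancellation in (9).

The endpoint in (b) is at most $T_1(D)/N$. As d → ∞, this is asymptotically three times the lower bound $T_1(d)/N$ of Theorem 1(a).

When the input has a zero level, idle steps are available directly, and no independence assumption is needed.

**Theorem 3.** *Assume QD input, and let $D=\lfloor d/N\rfloor$. Then $F\supset Z_D/a^2$. If d ≥ N, then F is dense in $[T_1(D)/a^2,\infty)$.*

*Proof.* Suppose $p_k^{(D)}(\mu a^2)=0$. Feed the line with k samples of value a, spaced N apart. Put zeros between them and d+N zeros on either side. The regressors are zero for at least d steps. They then run k times through a times the N coordinate vectors, and are again zero for at least d steps.

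Each coordinate of u is updated separately, once every N steps, with gain $\mu a^2$. Its update number j sees the effect of update number l exactly when (j − l)N > d, that is, when l < j − D. So the coordinate follows (5) and is multiplied by $p_k(\mu a^2)=0$. The final zero regressors clear the rest of the state. Lemma 1 gives the density. ∎

The condition d ≥ N includes the systolic array mentioned in [1], whose delay equals the number of taps.

## 4. ALMOST SURE STABILITY

We first record an ordinary stability interval. It is the binary counterpart of the first order mean square bounds discussed in [4].

**Lemma 2.** *For WB input and d ≥ 0, S contains the interval 0 < μ < 2/(N+2d).*

*Proof.* Fix U(0) and put $J_t=E\|u(t)\|^2$. The regressor $x_s$ is independent of all u(j) with j ≤ s. Also $E\,x_sx_s^T=I$ and $\|x_s\|^2=N$. For t ≥ d this gives

$$J_{t+1}=J_t-2\mu\,E\,u(t)^Tu(t-d)+\mu^2NJ_{t-d},$$

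$$E\,u(t)^Tu(t-d)=J_{t-d}-\mu\sum_{j=1}^dE\,u(t-d-j)^Tu(t-d).$$

Consequently

$$J_{t+1}\le J_t-\mu(2-\mu N)J_{t-d}+\mu^2\sum_{j=1}^d\big(J_{t-d}+J_{t-d-j}\big).$$

Summing over t shows that the partial sums of $\mu\,[2-\mu(N+2d)]\,J_t$ are bounded. So $J_t\to0$ for every U(0), and $E\|B(t)\|^2<1$ for some t. Eq. (3) and Jensen's inequality give ρ < 1. ∎

For the LMS with WB input this is the whole stable set. Indeed, determinants give $\rho\ge|1-\mu N|^{1/N}$, so S = (0, 2/N). For the DLMS with WB input and odd N, Theorem 1(b) gives S ⊂ (0, 1). The following cases behave differently.

| Case | Input | Taps and delay | $\mu_1$ |
|---|---|---|---|
| (i) | WB | N ≥ 2 a Hadamard order, d ≥ 1 | $T_1(d)/N$ |
| (ii) | WB | N even, d ≥ 4, H as in Theorem 2 | $T_1(\lfloor(d-1)/3\rfloor)/(4H)$ |
| (iii) | QD | N arbitrary, d ≥ N | $T_1(\lfloor d/N\rfloor)/a^2$ |

**Theorem 4.** *In each of the cases (i)–(iii):*

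*(a) S is open, and it is dense in $[\mu_1,\infty)$. In cases (i) and (ii) it is dense in (0, ∞).*

*(b) For every q > 0, the Lebesgue measure of $\{\mu\ge R:\rho(\mu)\le1\}$ is $O(R^{-q})$ as R → ∞. Hence S has finite total length and infinitely many components.*

*(c) The zeros of ρ in $[\mu_1,\infty)$ form a dense $G_\delta$ subset of Hausdorff dimension zero. At every other point of this half-line, ρ is discontinuous.*

*Proof.* Following Craig and Simon [13], we let μ be complex and define γ(μ) by the right side of (3). The standard facts of potential theory used below can be found in [14].

The function $t^{-1}E\log\|B(t)\|$ is a finite average of logarithms of norms of matrix polynomials, so it is subharmonic. Along t = 1, 2, 4, … these functions decrease to γ. Also

$$\gamma(0)=0,\qquad\gamma(\mu)\le\log\big(2+|\mu|\max\|x\|^2\big).\tag{11}$$

Thus γ is subharmonic on the plane and is not identically −∞. In particular ρ is upper semicontinuous.

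(a) By semicontinuity S is open. It contains F, which is dense in $[\mu_1,\infty)$ by Theorems 2 and 3.

In cases (i) and (ii) we have $\mu_1\le T_1(D)/N$ for some D ≥ 1 with D+1 ≥ d/3. Since $T_1(D)\le1/(2D+2)$, it follows that

$$\mu_1(N+2d)\le\frac14+\frac3N<2.$$

By Lemma 2, S contains $(0,\mu_1]$.

(c) The zero set of ρ is the intersection of the open sets {ρ < 1/n}, and it contains F. The set where a subharmonic function equals −∞ is polar, and so has Hausdorff dimension zero. Every point of the half-line is a limit of zeros, so ρ is discontinuous wherever it is positive.

(b) Let ν be the Riesz measure of γ. By Jensen's formula and (11),

$$\int_0^r\nu\{|z|\le s\}\,\frac{ds}s\le\log\big(2+r\max\|x\|^2\big).$$

Hence ν has total mass at most 1, and $\log^+(1/|z|)$ is ν-integrable. We claim that

$$\gamma(\mu)=\int\log|1-\mu/z|\,d\nu(z).\tag{12}$$

Both sides are subharmonic with Riesz measure ν, so they differ by a harmonic function. Both vanish at 0 and are bounded above by O(log r) on |μ| = r. Their circular means are therefore nonnegative, and the circular means of their absolute values are O(log r). A harmonic function with this growth is constant, and here the constant is 0. This proves (12).

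Since γ = −∞ on F, the measure ν is not zero. Choose $r_0$ with $m=\nu\{|z|\le r_0\}>0$. Let R be large and μ ∈ [R, 2R]. Then:

- $|1-\mu/z|\ge R/r_0-1$ for $|z|\le r_0$;
- $|1-\mu/z|\ge1$ for $r_0<|z|\le R/2$;
- $|1-\mu/z|\ge|\mu-z|/(4R)$ on the annulus $\mathcal A=\{R/2<|z|<4R\}$;
- $|1-\mu/z|\ge1/2$ for $|z|\ge4R$.

Put $\varepsilon=\nu(\mathcal A)$. It tends to 0 as R → ∞, because ν is finite. If γ(μ) ≤ 0, then (12) forces ε > 0 and

$$\int_{\mathcal A}\log\frac{4R}{|\mu-z|}\,d\nu(z)\ge\frac m2\log R.$$

By Jensen's inequality,

$$\frac1\varepsilon\int_{\mathcal A}\Big(\frac{4R}{|\mu-z|}\Big)^{1/2}d\nu(z)\ge R^{m/(4\varepsilon)}.\tag{13}$$

The integral of the left side of (13) over μ ∈ [R, 2R] is at most 6R. So the set of μ in this interval with γ(μ) ≤ 0 has measure at most $6R^{1-m/(4\varepsilon)}$. Summing over R, 2R, 4R, … gives the stated bound. Finally, an unbounded open set of finite measure has infinitely many components. ∎

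A dense $G_\delta$ set is uncountable, while F is countable. So there are also step sizes at which B(t) decays faster than any exponential without ever vanishing.

For two taps everything can be computed. This case is exact for a tapped delay line with independent equiprobable ±1 samples. Indeed, $x(t)x(t)^T$ depends only on s(t)s(t−1), and these products are independent and equiprobable.

Call a finite set C of integers a *cluster* if min C = 0 and consecutive elements differ by at most d. Put

$$P_C(\sigma)=\sum_A(-\sigma)^{|A|},$$

where A runs over the subsets of C, including the empty set, whose elements are more than d apart.

**Theorem 5.** *For WB input with N = 2 and d ≥ 1, a step size μ belongs to F if and only if $P_C(2\mu)=0$ for some cluster C. Moreover,*

$$\log\rho(\mu)=\sum_C2^{-(\max C+1+2d)}\log|P_C(2\mu)|.\tag{14}$$

*Proof.* Up to sign, the only regressors are (1, 1) and (1, −1). So the two components always obey (7) with σ = 2μ. Each is active at each step with probability 1/2, independently over time.

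After d inactive steps, the last d+1 values of a component are equal. The next cluster C of active times multiplies this common value by $P_C(\sigma)$. To see this, split the sum defining $P_C$ according to whether A contains the last active time; this reproduces (7).

If some $P_C(\sigma)$ vanishes, both components are almost surely annihilated, and both sides of (14) equal −∞.

Otherwise a nonzero constant start is never annihilated, so μ ∉ F. After each run of d inactive steps, the transition matrix of a component is a fixed nonzero matrix times the product of the intervening cluster factors. A translate of C starts at a given time, with d inactive steps on each side, with probability $2^{-(\max C+1+2d)}$. Since $\log|P_C(\sigma)|\le|C|\log(1+\sigma)$, the ergodic theorem applies. It gives the exponent (14) for each component. ∎

For d = 1 the clusters are intervals, and $P_C=p_k$ with k = |C|. With $\sigma=1/(4\cos^2\theta)$ and 0 < θ < π/2, eq. (5) gives $p_k=\sigma^{(k+1)/2}\sin((k+2)\theta)/\sin\theta$. Theorem 1(a) excludes σ ≤ 1/4. Therefore

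$$F=\Big\{\frac1{8\cos^2\pi q}:\ q\text{ rational},\ 0<q<\tfrac12\Big\}.\tag{15}$$

For example, take μ = (3+√5)/4 ≈ 1.31, for which $p_3(2\mu)=0$. The mean error diverges, with ratio √μ ≈ 1.14. Yet each component is annihilated by the pattern inactive, active, active, active, inactive. The mean waiting time for this pattern is 34 samples.

## 5. CONCLUSION

For white binary input, the ratio d/(d+1) bounds every run from a constant start as long as μN ≤ T₁. When N ≥ 2 is a Hadamard order, this condition is sharp: just beyond it lie step sizes with ratio zero. In the cases of Theorem 4 there is no largest almost surely stable step size, although the filter is unstable for most large step sizes in the sense of measure.

These results do not justify operating beyond the mean square limit. For long filters the words constructed here are very rare, and the error may become very large before one occurs. They do show that almost sure stability of a DLMS filter with discrete input cannot in general be described by a single step size bound.

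Three cases remain open:

- density of F for d ≤ 3 when the even number N is not a Hadamard order;
- the exact value of inf F for such N;
- the ±1 tapped delay line with even N ≥ 4 and general delay.

## REFERENCES

[1] R. Haimi-Cohen, H. Herzberg and Y. Be'ery, "Delayed adaptive LMS filtering: current results," *Proc. IEEE ICASSP*, 1990.

[2] P. Kabal, "The stability of adaptive minimum mean square error equalizers using delayed adjustment," *IEEE Trans. Commun.*, vol. 31, pp. 430–432, 1983.

[3] G. Long, F. Ling and J. G. Proakis, "The LMS algorithm with delayed coefficient adaptation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, pp. 1397–1405, 1989. Corrections in *IEEE Trans. Signal Process.*, vol. 40, pp. 230–232, 1992.

[4] M. T. Khan, "DELTA: Dual-delay early-and-late tap allocation for pipelined LMS adaptive filters," arXiv:2612.00490, 2026.

[5] V. Solo, "The stability of LMS," *IEEE Trans. Signal Process.*, vol. 45, 1997.

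[6] V. H. Nascimento and A. H. Sayed, "On the learning mechanism of adaptive filters," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[7] C. Antweiler and M. Dörbecker, "Perfect sequence excitation of the NLMS algorithm and its application to acoustic echo control," *Ann. Télécommun.*, vol. 49, 1994.

[8] C. Domb, A. A. Maradudin, E. W. Montroll and G. H. Weiss, "Vibration frequency spectra of disordered lattices. II," *Phys. Rev.*, vol. 115, 1959.

[9] P. Duarte, M. Durães, T. Graxinha and S. Klein, "Random 2D linear cocycles I: dichotomic behavior," preprint, 2025.

[10] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[11] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Oxford University Press, 1991.

[12] S. Beraha, J. Kahane and N. J. Weiss, "Limits of zeroes of recursively defined polynomials," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

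[13] W. Craig and B. Simon, "Subharmonicity of the Lyaponov index," *Duke Math. J.*, vol. 50, 1983.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
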